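# Center-Outward q-Dominance Can Reverse Strong Stochastic Dominance: Sharp Exponents for the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Center-outward $q$-dominance was proposed as a sample-computable relaxation of strong first-order stochastic dominance (FSD). We show that the two relations can give opposite rankings. For every $q<1$ and every dimension $d\ge2$, there are distributions with smooth bi-Lipschitz quantile functions such that $P_1$ strictly $q$-dominates $P_2$, while $P_2$ strongly dominates $P_1$. We determine how large the margin of such a reversal can be, relative to the size of the central quantile regions. For $d\ge3$ it has exact order $1-q$. For $d=2$ it has order $(1-q)^{3/2}$, up to one logarithmic factor. The known guarantee against reversals is therefore optimal in order for three or more objectives, and improves polynomially for two. On our examples, the empirical test eventually selects the FSD-inferior distribution almost surely.

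## 1 Introduction

Choosing between solutions of a stochastic multi-objective problem means comparing distributions on $\mathbb R^d$. Strong FSD settles a comparison when all non-decreasing utilities agree. Such agreement is rare, so practical methods use other criteria. A basic requirement is that a criterion should not overrule strong FSD where it does apply.

Van der Laag, Wang, Bäck, and Fan (2025) compare center-outward quantile functions on a central region of probability $q$. They prove that dominance for all $q<1$ implies strong FSD (their Theorem 5). For a fixed $q$, they bound the loss in expected utility by a multiple of $1-q$ (their Corollary 1(ii)). They leave open whether their relation is compatible with the coupling criterion of Rioux et al. (2024).

Three other lines of work are close to ours:

- **Simultaneous couplings:** Fill and Machida (2001) show that a stochastically ordered family need not admit one coupling that orders every comparable pair. They credit Ross with independently finding their example. Thus a common reference frame can miss dominance, but this does not say that it can reverse it.
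- **Almost dominance:** Müller and Wiesel (2026) and Light (2026) give transport-based relaxations that are implied by strong FSD.
- **Quantile-based tests:** another dominance test built on center-outward quantiles appears in arXiv:2512.19966.

In this paper, we construct reversals for every $q<1$ and find the sharp exponent of their margin in every dimension. We know of no earlier reversal example, and of no earlier bound better than order $1-q$.

Section 2 fixes notation, Section 3 states the results, and Section 4 gives the constructions. Appendix A proves the planar upper bound, which needs no regularity assumptions.

## 2 Background

Vector inequalities are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $u_+$ is the coordinatewise positive part of $u$. We write $\varepsilon=1-q$. Positive constants $c,C$ depend only on $d$ and may change between occurrences.

### 2.1 Stochastic Dominance

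A set $M\subseteq\mathbb R^d$ is an *upper set* if $x\in M$ and $y\ge x$ imply $y\in M$. Strong FSD, written $P_2\succeq_1P_1$, means that $P_2(M)\ge P_1(M)$ for all Borel upper sets. Equivalently, there is a coupling $X_i\sim P_i$ with $X_1\le X_2$ almost surely (Strassen 1965).

### 2.2 Center-Outward q-Dominance

Let $B$ be the open unit ball and $B_q$ the closed ball of radius $q$. The spherical uniform law $U$ on $B$ has a uniform radius and an independent uniform direction. Its density is proportional to $|u|^{1-d}$, and $U(B_q)=q$.

For an absolutely continuous law $P_i$, there is an a.e. unique gradient $Q_i$ of a convex function that pushes $U$ to $P_i$ (McCann 1995). It is the *center-outward quantile function* (Hallin et al. 2021). In reference coordinates, the relation of van der Laag et al. reads

$$P_1\succeq_qP_2\iff Q_1\ge Q_2\ \text{ on }B_q .$$

Our upper bounds need such conditions only almost everywhere. In our examples they hold everywhere.

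## 3 Dominance Reversals

**Definition 1.** The pair $(P_1,P_2)$ is a *$q$-reversal with margin $\Delta>0$* if

1. $Q_1$ and $Q_2$ map $B_q$ into a common axis-parallel cube of side one;
2. $Q_1\ge Q_2+\Delta\mathbf 1$ on $B_q$;
3. $P_2\succeq_1P_1$.

Let $R_d(q)$ be the supremum of the possible margins.

Condition 1 fixes the scale of the central regions and places no restriction on the tails. For $d=1$ there are no reversals, since FSD orders all quantiles.

### 3.1 Theoretical Properties

**Theorem 1.** For all $q\in(0,1)$,

$$c\,\frac{(1-q)^{3/2}}{\log\frac{2}{1-q}}\le R_2(q)\le C(1-q)^{3/2},$$

$$c\,(1-q)\le R_d(q)\le\frac{1-q}{q}\qquad(d\ge3).$$

The lower bounds are attained by compactly supported laws with smooth bi-Lipschitz quantile functions.

The examples and their Lipschitz constants depend on $q$. They show that no fixed level $q<1$ can replace "all $q$" in Theorem 5 of van der Laag et al., even if the conclusion is weakened to "$P_2$ does not strongly dominate $P_1$."

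They also answer the compatibility question for every fixed $q<1$. The exact coupling criterion underlying Rioux et al. certifies that $P_2$ dominates $P_1$, whereas $q$-dominance strictly prefers $P_1$.

The upper bound for $d\ge3$ is the argument of Corollary 1(ii) of van der Laag et al., which we record in coupling form.

**Proposition 1.** Assume conditions 1 and 2. For any coupling $X_i\sim P_i$, put $\zeta=\mathbb P(X_1\not\le X_2)$. Then $q\Delta\le(1-q)+\zeta$.

*Proof.* Translate the cube to $[0,1]^d$, and let $f$ be the first coordinate clipped to $[0,1]$. Then
$q\Delta-(1-q)\le\mathbb Ef(X_1)-\mathbb Ef(X_2)\le\zeta$. ∎

In the plane, the error term improves.

**Theorem 2.** If $d=2$, then under the assumptions of Proposition 1,

$$\Delta\le C\big((1-q)^{3/2}+\zeta\big).$$

The proof is in Appendix A. Taking $\zeta=0$ gives both upper bounds of Theorem 1.

### 3.2 Empirical Test

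The empirical quantile function $\widehat Q_i$ is a least-squares matching of an $n$-point grid to $n$ independent observations from $P_i$. The grid measures converge weakly to $U$. The test declares $q$-dominance if $\widehat Q_1\ge\widehat Q_2$ at all grid points in $B_q$.

**Corollary 1.** For the examples of Theorem 1, almost surely the test declares $P_1\succeq_qP_2$ for all large $n$.

*Proof.* Almost surely the empirical laws converge weakly. The supports are bounded, so the optimal matchings converge weakly to the unique optimal plan, which is carried by the graph of $Q_i$ (Villani 2009, Theorem 5.20).

Suppose matched pairs converge along a subsequence to $(u,x)$, with $u\in B_q$. Every $(v,Q_i(v))$, $v\in B$, is also a limit of matched pairs. Monotonicity of optimal matchings gives $(x-Q_i(v))\cdot(u-v)\ge0$. Taking $v=u+t(x-Q_i(u))$ and $t\downarrow0$ yields $x=Q_i(u)$.

Hence $\widehat Q_i-Q_i\to0$ uniformly over the grid points in $B_q$. Both errors are eventually below $\Delta/2$. ∎

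## 4 Constructions

A $q$-reversal is also a reversal at every smaller level, so we may assume that $\varepsilon$ is small. Define

$$N=\{u\in B:|u_+|\ge1-\varepsilon/2\}.$$

The sets $N$ and $-N$ are disjoint. Both constructions give $P_2$ very good outcomes on $N$, and $P_1$ very bad outcomes on $-N$.

**Lemma 1.** Let $T_1,T_2$ be gradients of smooth functions with positive definite Hessians on $\overline B$. For a Borel upper set $M$, put

$$f_M=\begin{cases}-\mathbb 1\{T_1\notin M\}&\text{on }N,\\ -\mathbb 1\{T_2\in M\}&\text{on }-N,\\ \mathbb 1\{T_1\in M\}-\mathbb 1\{T_2\in M\}&\text{elsewhere.}\end{cases}$$

If $\int f_M\,dU\le0$ for every $M$, then there are laws $P_2\succeq_1P_1$ whose quantile functions are smooth, bi-Lipschitz, and satisfy $Q_i=T_i$ on $B_q$.

*Proof.* Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, with $\chi'>0$ on $(0,\infty)$. Put

$$\Xi(u)=\int_{|\omega|=1,\ \omega\ge0}\chi(u\cdot\omega-q)\,d\omega .$$

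This function is convex. Its gradient is nonnegative, vanishes on $B_q$, and has strictly positive coordinates on the compact set $\overline N$. For $\lambda>0$, set

$$Q_1(u)=T_1(u)-\lambda(\nabla\Xi)(-u),\qquad Q_2(u)=T_2(u)+\lambda\nabla\Xi(u).$$

These are smooth gradients of uniformly convex functions on $\overline B$. They are therefore bi-Lipschitz, and are the quantile functions of $P_i=Q_i\#U$.

Choose $L$ such that both $T_i$ take values in $[-L,L]^d$. For large $\lambda$, we have $Q_2\ge L\mathbf 1$ on $N$ and $Q_1\le-L\mathbf 1$ on $-N$. Also $Q_1\le T_1$ and $Q_2\ge T_2$ everywhere.

If $L\mathbf 1\notin M$, then $P_1(M)=0$. If $-L\mathbf 1\in M$, then $P_2(M)=1$. Otherwise $P_1(M)-P_2(M)\le\int f_M\,dU\le0$. ∎

Below, $T_1=T+\Delta\mathbf 1$ everywhere and $T_2=T$ on $B_q$, where $T$ is bounded independently of $q$. A constant rescaling then gives condition 1. For a given $M$, write

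$$D=\{u\in B:T(u)\notin M,\ T(u)+\Delta\mathbf 1\in M\}.$$

This is the advantage of $P_1$ that the tails must cancel.

### 4.1 Three or More Objectives

For $d=3$, take

$$A=\begin{pmatrix}1&-9&-6\\-9&132&115\\-6&115&109\end{pmatrix},\qquad z=\tfrac13(1,2,-2).$$

The leading principal minors are $1,51,2$, so $A$ is positive definite. We have $A(e_1-z)=\frac23(4,-26,-12)$ and $A(e_1+z)=-\frac23(1,1,6)$. Thus, strictly in every coordinate,

$$Ae_1<Az+10z,\qquad Az<A(-e_1).\tag{1}$$

For $d>3$, use the isometric embedding

$$Jx=(x_1,x_2,x_3/\sqrt{d-2},\dots,x_3/\sqrt{d-2}).$$

Replacing $A,z$ by $JAJ^\top,Jz$ preserves (1) and positive semidefiniteness.

**The central map.** For a small constant $\gamma>0$ and $0<\Delta\le\gamma$, let

$$T(u)=Au+\gamma\rho^{1/d-1}u,\qquad\rho=(|u|^2+\Delta^2)^{1/2}.$$

This is a smooth gradient with $|T(u)-Au|\le\gamma$. All eigenvalues of its Jacobian are at least $(\gamma/d)\rho^{1/d-1}$.

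By (1), we can fix $\gamma$ and neighborhoods $O_+,O,O_-$ of $e_1,z,-e_1$, independently of $q$ and $\Delta$, such that

$$T(u)+\Delta\mathbf 1\le T(v)+10z',\qquad T(v)+\Delta\mathbf 1\le T(w)\tag{2}$$

for all $u\in O_+$, $v,z'\in O$ and $w\in O_-$ in $\overline B$. Since $z$ has coordinates of both signs, we may take $O$ disjoint from $\pm N$ for small $\varepsilon$.

Outside $B_\Delta$, the Jacobian determinant of $T$ is at least $c|u|^{1-d}$. The image of this part of $U$ therefore has bounded density and bounded support. The set $(M-\Delta\mathbf 1)\setminus M$ meets each line parallel to $\mathbf 1$ in length at most $\sqrt d\,\Delta$. Since $U(B_\Delta)=\Delta$, it follows that

$$U(D)\le C\Delta\quad\text{for every }M.\tag{3}$$

**The tails.** For a unit vector $z_j$, the cap $\{u\in B:u\cdot z_j>q\}$ has diameter $O(\sqrt\varepsilon)$ and mass of order $\varepsilon^{(d+1)/2}$. We can pack order $\varepsilon^{-(d-1)/2}$ disjoint caps into $O$, with all $z_j\in O$. Also $U(N\cap O_+\cap(-O_-))\ge c\varepsilon$. Keep a collection of caps whose total mass is of order $\varepsilon$ and does not exceed this last mass. Define

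$$T_2(u)=T(u)+10\sum_j\chi'(u\cdot z_j-q)\,z_j .$$

Here $\chi'$ is smooth and non-decreasing, zero on $(-\infty,0]$, and equal to one on $[\tau,\infty)$. Choose $\tau$ so small that the union $W$ of the layers $0<u\cdot z_j-q<\tau$ has mass at most $\Delta$.

Let $S$ be the union of the caps with $W$ removed, so that $m:=U(S)\ge c\varepsilon-\Delta$. Choose $N_0\subseteq N\cap O_+\cap(-O_-)$ of mass $m$.

Write $\pi_i(E)=U(T_i\in M\mid E)$. By (2), $\pi_1(N_0)\le\pi_2(S)$ and $\pi_1(S)\le\pi_2(-N_0)$. The integral of $f_M$ over $N_0\cup S\cup(-N_0)$ is therefore

$$m\big[\pi_1(N_0)-1+\pi_1(S)-\pi_2(S)-\pi_2(-N_0)\big]\le-m.$$

Elsewhere $f_M\le\mathbb 1_W+\mathbb 1_D$. By (3), $\int f_M\,dU\le C\Delta-c\varepsilon$. Lemma 1 applies when $\Delta$ is a small constant times $\varepsilon$. This proves the lower bound for $d\ge3$. ∎

### 4.2 Two Objectives

Put $\beta=\sqrt\varepsilon/2$, $\rho=(\beta^2+u_1^2)^{1/2}$, and $\sigma(u)=\operatorname{arsinh}(u_1/\beta)$. Define

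$$T(u)=\Big(u_1+7\arctan\frac{u_1}\beta+\frac{\beta u_2}\rho,\ \ \beta\sigma(u)+\frac{\beta u_2}4\Big).$$

Both coordinates are bounded by 13 on $\overline B$. The map is the gradient of a function $\psi$ whose second derivatives satisfy

$$\psi_{11}\ge1+6\beta/\rho^2,\qquad\psi_{12}=\beta/\rho,\qquad\psi_{22}=\beta/4.\tag{4}$$

In particular, the Hessian is positive definite. We claim that

$$\sigma(u)-\sigma(v)\ge\tfrac12\ \Longrightarrow\ T(u)\ge T(v).\tag{5}$$

For the second coordinate this is immediate. For the first, note that $\beta/\rho=\operatorname{sech}\sigma$ and $\arctan(u_1/\beta)=\int_0^\sigma\operatorname{sech}s\,ds$. Let $h$ be the larger of $\operatorname{sech}\sigma(u)$ and $\operatorname{sech}\sigma(v)$. Since $|(\log\operatorname{sech})'|\le1$, the arctangent term increases by at least $\frac72e^{-1/2}h>2h$. The last term decreases by at most $2h$. This proves (5).

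Take $T_2=T$. Then $\int f_M\,dU=U(D)-\kappa$, where

$$\kappa=U(N\cap\{T\notin M\})+U\big((-N)\cap\{T+\Delta\mathbf 1\in M\}\big).$$

We may assume $D\ne\emptyset$. Put $t=\max\{2\beta,\sup_D|u_1|\}$.

**Lower bound for $\kappa$.** Every vertical line with $u_1\in[-\beta,\frac12]$ meets $N$ in length at least $\varepsilon/4$. The density of $U$ is at least $1/(2\pi)$. Hence, for intervals $I\subseteq[-\beta,\frac12]$,

$$U(N\cap\{u_1\in I\})\ge\varepsilon|I|/(8\pi).\tag{6}$$

Let $N_0=N\cap\{-\beta\le u_1\le-\beta/2\}$. Since $2\operatorname{arsinh}\frac12>\frac12$, (5) places every point of $T(N_0)$ below every point of $T(-N_0)$. So either $T(N_0)$ misses $M$, or $T(-N_0)\subseteq M$. In both cases $\kappa\ge\varepsilon\beta/(16\pi)$.

Next suppose $u\in D$ has $u_1=s\ge2\beta$. Every $v$ with $0\le v_1\le s/2$ satisfies

$$\sigma(u)-\sigma(v)\ge\operatorname{arsinh}2-\operatorname{arsinh}1>\tfrac12,$$

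and so $T(v)\notin M$. By (6), $\kappa\ge\varepsilon s/(16\pi)$. If $u_1=-s$, the same argument applies to $-N$ and $T+\Delta\mathbf 1$. Altogether,

$$\kappa\ge\varepsilon t/(32\pi).\tag{7}$$

**Upper bound for $U(D)$.** On $|u_1|\le t$, (4) shows that both coordinates of $T$ increase in $u_1$ at rate at least $\beta/(2t)$. No two points $u,v\in D$ satisfy $T(v)\ge T(u)+\Delta\mathbf 1$. Each horizontal section of $D$ therefore has length at most $\ell=2t\Delta/\beta$. The density of $U$ decreases with $|u_1|$, so for $\ell\le1$,

$$U(D)\le U(|u_1|\le\ell/2)\le C\ell\log(2/\ell).\tag{8}$$

Take $\Delta=a\varepsilon^{3/2}/\log(2/\varepsilon)$ with $a$ small. Since $\sqrt\varepsilon\le t\le1$, (8) gives $U(D)\le Ca\log(1/a)\,\varepsilon t$. For a small absolute constant $a$, this is below (7). Lemma 1 gives the planar lower bound. ∎

## 5 Conclusion

In every dimension $d\ge2$ and at every level $q<1$, center-outward dominance can strictly prefer a distribution that no non-decreasing utility prefers. Requiring a margin excludes this. The necessary margin has exponent $1$ in $1-q$ for $d\ge3$, and exponent $3/2$ for $d=2$.

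We have not closed the logarithmic gap in the plane. It enters only in (8), through the pole of the reference density. If normalized area on the disc replaces $U$, with $q$ still denoting the radius, then (8) becomes $U(D)\le C\ell$ and Appendix A changes only in its constants. For that reference, the exact order is $(1-q)^{3/2}$.

## Appendix A: Proof of Theorem 2

The coupling induces a stationary Markov chain of ranks. While the chain stays central, its outcomes improve by the margin at each step. Stationarity forces it to lose this progress elsewhere. We construct a measure of progress that the tails can undo only at rate $O(\varepsilon^{3/2})$.

The absence of cycles in Lemma 2 is analogous to the two-commodity theorem of Rose (1958). The height function in A.5 is the standard device of Mirsky (1971). Neither result is needed in the proof.

We may assume that $\varepsilon$ is small, since $\Delta\le1$. We may also assume $\zeta\le\varepsilon$, since otherwise Proposition 1 suffices. Put

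$$\delta=\Delta/2,\qquad\eta=\zeta+\varepsilon^{3/2}\le2\varepsilon .$$

### A.1 Smoothing

Center the cube at the origin. By disintegration, the coupling lifts to $Z,Z'\sim U$ with $\mathbb P(Q_1(Z)\not\le Q_2(Z'))=\zeta$.

Replace each convex potential $\psi_i$ by $\inf_{v\in B}\{\psi_i(v)+L|u-v|\}$. This function is convex on $\mathbb R^2$, and for large $L$ it agrees with $\psi_i$ on any prescribed compact subset of $B$. Mollify both functions with the same kernel of radius less than $\varepsilon$, and add $\gamma|u|^2/2$ with $\gamma>0$ small. The gradients can be made to lie within $\Delta/4$ of $Q_i$ outside a set of arbitrarily small mass. Finally, subtract $\delta\mathbf 1$ from the first gradient.

We obtain gradients $T_1,T_2$ of smooth $\gamma$-strongly convex functions on $\mathbb R^2$ such that

$$T_1\ge T_2+\delta\mathbf 1,\quad\|T_2\|_\infty\le1\quad\text{on }B_{1-2\varepsilon},\qquad\mathbb P\big(T_1(Z)\not\le T_2(Z')\big)\le\eta.\tag{9}$$

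Write $T=T_2=\nabla\psi$. No constant below depends on the smoothing parameters.

### A.2 Routes

Let

$$r=1-3\varepsilon,\qquad K=B_{1-2\varepsilon}\cap[-r,r]^2 .$$

The four flat sides of $K$ have half-length $b=(2\varepsilon-5\varepsilon^2)^{1/2}\ge\sqrt\varepsilon$. Define the circular arcs $\Gamma^+=\{v\in\partial K:v\ge b\mathbf 1\}$ and $\Gamma^-=-\Gamma^+$. The rest of $\partial K$ consists of two open arcs, the upper-left and lower-right *flanks*. Each flank is totally ordered by $\le$.

For $x\in\mathbb R^2$, let $F(x)$ maximize $x\cdot v-\psi(v)$ over $v\in K$. Then $F(x)=v$ exactly when $x-T(v)$ lies in the outer normal cone of $K$ at $v$. Consequently,

$$(x-x')\cdot(F(x)-F(x'))\ge\gamma|F(x)-F(x')|^2,\tag{10}$$

and $F$ is Lipschitz.

A *move* $v\to v'$ is of one of two kinds:

- $v=F(x)$ and $v'=F(x')$ for some $x\le x'$. Its *trace* is $t\mapsto F((1-t)x+tx')$.
- $v\le v'$ lie on the same flank. Its trace runs along the flank.

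A *route* is a finite sequence of consecutive moves. Its trace is a Lipschitz curve, and any point of the trace is joined to any later point by a route. In the interior of $K$ we have $T(F(x))=x$. Hence

$$T\text{ is non-decreasing along a trace while that trace stays in }\operatorname{int}K.\tag{11}$$

**Lemma 2.** There is a smooth $G:\mathbb R^2\to\mathbb R$, strictly increasing in each coordinate, that is non-decreasing along any part of a trace avoiding $\Gamma^+\cup\Gamma^-$. In particular, no route leads from $\Gamma^+$ to $\Gamma^-$.

*Proof.* Put $a_j=\sqrt{\psi_{jj}}$. The smooth vector field $(-a_2,a_1)/(a_1+a_2)$ is bounded, and $u_2-u_1$ increases at unit speed along its flow. Thus the trajectory through $u$ meets the diagonal exactly once, at a point $(G(u),G(u))$.

The map $u\mapsto(G(u),u_2-u_1)$ is a diffeomorphism, with inverse given by the flow. So $\nabla G$ never vanishes and is orthogonal to the field. Since $G(t,t)=t$, we get $\nabla G=\lambda(a_1,a_2)$ with $\lambda>0$. Direct multiplication gives

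$$(\nabla^2\psi)^{-1}\nabla G=\frac{\lambda}{a_1a_2+\psi_{12}}\,(a_2,a_1)>0.\tag{12}$$

Moves along a flank clearly do not decrease $G$. Consider a trace $v(t)=F(x(t))$ with $\dot x\ge0$. In the interior of $K$, we have $\dot v=(\nabla^2\psi)^{-1}\dot x$, and (12) gives $\nabla G\cdot\dot v\ge0$.

At almost every time spent on a flank, either $\dot v\ge0$ or $\dot v\le0$, because the flank is totally ordered. By (10), $\dot x\cdot\dot v\ge\gamma|\dot v|^2$, so the second alternative forces $\dot v=0$. Again $\nabla G\cdot\dot v\ge0$.

A trace from $\Gamma^+$ to $\Gamma^-$ would contain a part joining these arcs and avoiding both in between. This is impossible, because $G>G(0)$ on $\Gamma^+$ and $G<G(0)$ on $\Gamma^-$. ∎

The inequalities (1) supply exactly this kind of forbidden return when $d\ge3$.

### A.3 A Rectangle Separated from Both Arcs

Let $\mathcal R^+$ be the set of points reachable from $\Gamma^+$. Let $\mathcal R^-$ be the set of points from which $\Gamma^-$ is reachable.

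**Lemma 3.** There is a closed axis-parallel rectangle $E\subset\operatorname{int}K$, disjoint from $\mathcal R^+\cup\mathcal R^-$, such that $U(E)\ge c\sqrt\varepsilon$ and one coordinate of $T$ has total variation $V\le C\,U(E)$ along $\partial E$.

*Proof.* Put $S=[0,\frac12]\times[-\frac12,0]$ and $k(y)=\psi(0,y)$. Define

$$h_+=k'(\tfrac12)-k'(\tfrac18),\qquad h_-=k'(-\tfrac18)-k'(-\tfrac12).$$

By (9), $|\psi(t,y)-k(y)|\le|t|$ on $K$. Comparing difference quotients of length $\frac18$ gives, for $|t|,|y|\le\frac12$,

$$\partial_2\psi(t,y-\tfrac18)-16|t|\le k'(y)\le\partial_2\psi(t,y+\tfrac18)+16|t|.\tag{13}$$

**Step 1: if $u\in\mathcal R^+\cap S$, then**

$$G(0,\tfrac12)<G(\tfrac12,0),\qquad u_1\ge\max\{b,h_+/32\}.\tag{14}$$

Follow a trace from $\Gamma^+$ to $u$, starting at its last point $\omega\in\Gamma^+$. By Lemma 2, it avoids $\Gamma^-$ and $G$ is non-decreasing along it. Since $\omega_2>0\ge u_2$, we must have $b\le\omega_1<u_1\le\frac12$. Hence $\omega_2\ge\frac34$, and

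$$G(0,\tfrac12)<G(\omega)\le G(u)\le G(\tfrac12,0).$$

Let $p$ be the last point of the trace on $\Gamma^+$ or the upper-left flank. If $p\ne\omega$, then $p_1<\omega_1$ and $G(p)\ge G(\omega)$, so $p_2>\omega_2$. As $|p|\le|\omega|$, in all cases $|p_1|\le u_1$ and $p_2\ge\frac34$.

We next find a point $p'$ with

$$|p_1'|\le u_1,\qquad p_2'\le0,\qquad\partial_2\psi(p)\le\partial_2\psi(p').\tag{15}$$

If the trace stays in the interior after $p$, take $p'=u$ and use (11). Otherwise let $v$ and $w$ be its first and last subsequent points on the lower-right flank. By (11) and the monotonicity of $G$,

$$T(p)\le T(v),\qquad v\le w,\qquad T(w)\le T(u).$$

Also $v_2<u_2$, since otherwise $v_1\ge\frac34$ and $G(v)>G(u)$. If $v_1\le u_1$, then $p'=v$ satisfies (15), because $v_1>-b$.

Suppose $v_1>u_1$. We claim that $\partial_2\psi(v)\le\partial_2\psi(u)$, so that $p'=u$ works. If the claim fails, then $\partial_2\psi(w)<\partial_2\psi(v)$. Since $w\ge v$ and $(T(w)-T(v))\cdot(w-v)>0$, it follows that

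$$\partial_1\psi(v)<\partial_1\psi(w)\le\partial_1\psi(u).$$

Now $T(u)-T(v)$ has signs $(+,-)$, while $u-v$ has signs $(-,+)$. This contradicts convexity.

Finally, (13), (15), and convexity on vertical lines give

$$k'(\tfrac12)-16u_1\le\partial_2\psi(p)\le\partial_2\psi(p')\le k'(\tfrac18)+16u_1 .$$

This proves (14).

**Step 2: choice of a strip.** The setting and the statement of the lemma have two symmetries. Exchanging the coordinates exchanges $S$ with $-S$, and exchanges the arguments of $G$. Replacing $\psi(u)$ by $\psi(-u)$ replaces $\mathcal R^\pm$ by $-\mathcal R^\mp$ and exchanges $h_+$ with $h_-$.

By the first inequality in (14) and these symmetries, each of $\mathcal R^+$ and $\mathcal R^-$ meets at most one of $S$ and $-S$.

If one square avoids both sets, we may assume it is $S$, and we put $\theta=\frac12$.

Otherwise we may assume that $\mathcal R^+$ meets only $S$ and $\mathcal R^-$ meets only $-S$. The second symmetry preserves this arrangement, so we may also assume $h_-\le h_+$. Put $\theta=\frac12\max\{b,h_+/32\}$. By (14), $\theta\le\frac14$ and $\mathcal R^+\cap S\subseteq\{u_1\ge2\theta\}$.

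In both cases $[0,\theta]\times[-\frac12,0]$ avoids $\mathcal R^\pm$, with $\theta\ge b/2$ and $h_-\le64\theta$. In the first case the last bound follows from $h_-\le2$.

**Step 3: choice of the rectangle.** Let $E_0=[0,\theta]\times[-\frac38,-\frac14]$. By (13), the oscillation of $\partial_2\psi$ on $E_0$ is at most $h_-+32\theta\le96\theta$. Therefore $\int_{E_0}\psi_{22}\le96\theta^2$. By (9), $\int_{E_0}\psi_{11}\le\frac14$. Since $\psi_{12}^2\le\psi_{11}\psi_{22}$, Cauchy–Schwarz gives $\int_{E_0}|\psi_{12}|\le5\theta$.

By Fubini, there are heights $y_-$ and $y_+$, in the lower and upper thirds of $[-\frac38,-\frac14]$, with

$$\int_0^\theta|\psi_{12}(t,y_\pm)|\,dt\le120\theta .$$

Take $E=[0,\theta]\times[y_-,y_+]$. The function $\partial_2\psi$ is monotone on the vertical sides, so its variation along $\partial E$ is at most $432\theta$. Also $U(E)\ge\theta/(48\pi)$. ∎

### A.4 Routes Make Bounded Progress

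Call $v\to v'$ a *gain* if $v,v'\in E$ and $T(v')\ge T(v)+\delta\mathbf 1$. Every gain is a move.

**Lemma 4.** A route contains at most $H:=2V/\delta$ gains.

*Proof.* Trim the route so that it begins and ends with a gain. Its trace avoids $\Gamma^\pm$, because $E$ avoids $\mathcal R^\pm$. So $G$ is non-decreasing along it.

Let $a\le a'$ be the lower-left and upper-right corners of $E$. Along the trace, $G(a)\le G\le G(a')$. The complement of $E$ is the union of the open sets

$$\{u_1<a_1\text{ or }u_2>a_2'\},\qquad\{u_1>a_1'\text{ or }u_2<a_2\}.$$

Their intersection is $\{u<a\}\cup\{u>a'\}$, which the trace cannot enter. Hence each excursion from $E$ stays in one of these sets. Its endpoints both lie on the left-and-top part of $\partial E$, or both on the bottom-and-right part.

On each of these two parts, $G$ is strictly increasing. The boundary arcs spanned by different excursions therefore do not overlap. Let $f$ be the coordinate of $T$ from Lemma 3. The net changes of $f$ over all excursions have absolute values summing to at most $V$.

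Along the trace $f$ is Lipschitz. By (11), its derivative is nonnegative at almost every time spent in $E$. Thus the portions between gains lower $f$ by at most $V$ in total, while each gain raises it by at least $\delta$.

Finally, $f$ is monotone in one coordinate direction, so its extrema over $E$ occur on $\partial E$. Its oscillation on $E$ is then at most $V$. A route with $n$ gains satisfies $n\delta-V\le V$. ∎

### A.5 The Stationary Chain

Let $g(v)\in[0,H]$ be the largest number of gains in a route ending at $v$. This function does not decrease under moves. It is Borel, since each set $\{g\ge j\}$ is $\sigma$-compact.

Every point of $\Gamma^+$ has a strictly positive outer normal, so it can be reached from any point in one move. Likewise, any point can be reached from any point of $\Gamma^-$. Moreover, $g$ is monotone along each flank. Hence each set $\{g\ge j\}\cap\partial K$ is an arc, possibly empty or the whole boundary.

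Let $F_i$ be defined as $F$ was, using the potential of $T_i$, and put $p_i(u)=F_i(T_i(u))$. For $u\in K$, we have $p_i(u)=u$.

For $u\in B\setminus K$, write $p=p_i(u)$. The vector $\nu=T_i(u)-T_i(p)$ is an outer normal at $p$, and $\nu\cdot(u-p)>0$. Thus $p\in\partial K$, and $p$ and $u$ lie in a cap of $\overline B$ that misses the interior of $B_r$. It follows that

$$|p_i(u)-u|\le2\sqrt{1-r^2}\le5\sqrt\varepsilon .$$

Suppose an arc of $\partial K$ contains exactly one of $p_1(u)$ and $p_2(u)$. Then $|u|>r$, and the polar angle of $u$ is within $C\sqrt\varepsilon$ of that of an endpoint of the arc. This event has probability at most $C\varepsilon^{3/2}$. Summing over the levels of $g$ gives

$$\mathbb E\,|g(p_1(Z))-g(p_2(Z))|\le CH\varepsilon^{3/2}.\tag{16}$$

If $T_1(u)\le T_2(u')$, then $p_1(u)\to p_2(u')$ is a move. Indeed, write $T_1(u)=T_1(p_1(u))+\nu$, with $\nu$ in the normal cone, and put $x=T(p_1(u))+\nu$. Then $F(x)=p_1(u)$, and (9) gives $x\le T_2(u')$.

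Now let $Z_1,\dots,Z_n$ be a stationary Markov chain whose consecutive pairs have the law of $(Z,Z')$. Call step $l$ *broken* if $T_1(Z_l)\not\le T_2(Z_{l+1})$. Put $g_l=g(p_2(Z_l))$. The preceding paragraph gives

$$(g_l-g_{l+1})_+\le|g(p_2(Z_l))-g(p_1(Z_l))|+H\,\mathbb 1\{l\text{ is broken}\}.$$

By (9) and (16), the expected total decrease of $(g_l)$ is at most $CnH\eta$. Its expected total increase is therefore at most $H+CnH\eta$.

Consider two consecutive visits $i<j$ of the chain to $E$. If the chain stays in $K$ between them and no step is broken, then (9) gives $T(Z_j)\ge T(Z_i)+\delta\mathbf 1$. In that case $g_j\ge g_i+1$. Each visit outside $K$, and each broken step, spoils at most one such pair. Since $U(B\setminus K)\le3\varepsilon$, we obtain

$$n\big(U(E)-3\varepsilon-\eta\big)-1\le H+CnH\eta .$$

For small $\varepsilon$, Lemma 3 gives $3\varepsilon+\eta\le U(E)/2$. Dividing by $n$ and letting $n\to\infty$ yields

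$$U(E)\le CH\eta\le C\,U(E)\,\eta/\delta .$$

Hence $\Delta=2\delta\le C(\varepsilon^{3/2}+\zeta)$. This proves Theorem 2 and completes the proof of Theorem 1. ∎
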